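# Local Information in General-Sum Linear Quadratic Games: Exact Equilibria and a Signaling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite-horizon, general-sum linear-quadratic (LQ) game on a network in which each agent observes only the history of its κ-hop neighborhood. We ask whether the exact equilibria of this game approach the full-information feedback Nash equilibrium (NE) as κ grows. We assume bounded local data, nondegenerate Gaussian noise, subexponential neighborhood growth and strongly monotone stage games. Our constants depend on the horizon but not on the number of agents.

Suppose agents observe only states, or also observe actions that carry execution noise of size at least $e^{-c\kappa}$. Then, for large κ, there is exactly one linear equilibrium with gains at most $e^{c\kappa}$, and a local natural policy gradient algorithm converges to it linearly. Every equilibrium, linear or not, whose actions have $L^6$ norm at most $e^{c\kappa}$ is exponentially close to the NE.

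If the execution noise is positive but below a small multiple of $2^{-\kappa}$, any behavior can result. Given a game and any linear state feedback policy, we attach weakly coupled paths of agents with time-varying data. The NE barely moves. Yet for every κ up to the length of the paths, the only linear equilibrium follows the given policy to any prescribed accuracy.

**Keywords:** Linear quadratic games, multi-agent systems, asymmetric information, signaling, natural policy gradient.

## 1. Introduction

LQ games are the basic model of self-interested agents coupled through dynamics and costs. Their feedback NE solves coupled Riccati equations (Başar and Olsder, 1999), and under additional conditions it can be learned by natural policy gradient (Hambly et al., 2023). Playing it requires every agent to observe the whole state, which is unrealistic in a large network.

The usual remedy is spatial decay. In cooperative problems, policies that use a κ-hop neighborhood lose an amount exponentially small in κ (Qu et al., 2020; Shin et al., 2023). For games, the influence of distant players has been bounded by Cirant and Redaelli (2024, 2026) and by Neuman and Tuschmann (2026). Our starting point is the work of Shibl et al. (2025). They propose a natural policy gradient algorithm for LQ games that uses the states and actions of κ-hop neighbors, and they argue from decay of the NE gains that its error is exponentially small.

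However, agents with local information play a different game. Each one knows something that its neighbors do not, so it can use its actions to influence their beliefs. Exact equilibria of such games are hard to obtain. Gupta et al. (2014) treat information structures that remove signaling, and Vasal and Anastasopoulos (2016) and Babichenko (2026) characterize linear equilibria through fixed point equations. Guan et al. (2026) limit the depth of reasoning, and Qiu et al. (2026) apply the full-information gains to local estimates. We know of no earlier theorem showing that the κ-hop game has an exact equilibrium, or that its equilibria are near the NE.

In this paper we address both questions under Assumptions 1 and 2 below. The answer depends on how precisely actions reveal intentions.

- With state information, or with action noise at least $e^{-c\kappa}$, an exact equilibrium exists beyond a radius independent of the number of agents. Natural policy gradient finds it with no error floor, and all equilibria obeying a moment bound are near the NE (Theorem 4). For local costs the algorithm needs no model (Corollary 7). Unknown parameters were left open by Shibl et al. (2025).
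- With positive action noise below a small multiple of $2^{-\kappa}$, every linear state feedback policy of every game is approximately the unique linear equilibrium of a weakly coupled extension (Theorem 8). The NE gains of that extension still decay exponentially.

Thus spatial decay does not make equilibria local. An agent puts an exponentially small weight on a state at the edge of its view. A neighbor who infers that state from the agent's action must divide by this weight. The two exponentials cancel, and the incentive to mislead the neighbor survives as κ grows.

That a little private information can have a large effect is known in economics; see Mailath (1989) on signaling, and Fudenberg et al. (1988) and Weinstein and Yildiz (2007) on equilibrium selection by perturbation. Two-dimensional private signals appear in Frankel and Kartik (2019). Here the perturbation is one fixed LQ network, and the private information comes from the observation radius alone.

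Section 2 gives the model, Section 3 the algorithm and the main results, Section 4 an example, and Section 5 the remaining questions.

**Notation:** Agents are the nodes of a graph with distance $d$, and $\mathcal N_i^r$ is the ball of radius $r$ about $i$. Matrices are partitioned by nodes. $X(i,j)$ is a block and $X^i$ is a block row, except that $B^i$ is a block column and $Q^i,R^i,P^i,\Gamma^i,Z^i,S^i,\Pi^i$ are matrices belonging to agent $i$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_p$ for $L^p$ norms of random vectors. The row norm is $|X|=\max_i\|X^i\|_F$, maximized also over time for a sequence of matrices.

## 2. Model

### 2.1. N-Player General-Sum Linear-Quadratic Games

At time $t<T$, agent $i$ chooses $u^i_t$. The executed action $y^i_t$ and the state obey

$$y^i_t=u^i_t+\nu n^i_t,\qquad x_{t+1}=A_tx_t+B_ty_t+w_t. \tag{1}$$

The parameter $\nu\in[0,1]$ represents actuator error or the exploration noise of a Gaussian policy. Input dimensions may vary with time and may be zero, in which case the agent is idle. Agent $i$ minimizes $J^i=\mathbb E\hat J^i$, where

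$$\hat J^i=\sum_{t=0}^Tx_t^\top Q^i_tx_t+\sum_{t=0}^{T-1}(u^i_t)^\top R^i_tu^i_t .$$

**Definition 1** *A matrix $X$ has bandwidth at most $r$ if $X(i,j)=0$ whenever $d(i,j)>r$.*

**Assumption 1** *Local dimensions are at most $L$. The matrices $A_t$, $B_t$ and $Q^i_t\succeq0$ have bandwidth at most 2 and norm at most $L$. The vectors $x_0,w_t,n_t$ are independent centered Gaussians, with $n_t$ standard. The matrices $R^i_t$ and the covariances of $x_0,w_t$ are symmetric with eigenvalues in $[1/L,L]$. Finally, $\mathcal N_i^r$ has at most $f(r)$ nodes, where $f$ is nondecreasing and $\log f(r)=o(r)$.*

Starting from $P^i_T=Q^i_T$, define

$$\begin{aligned}
&\Phi_t(i,j)=\mathbf 1_{i=j}R^i_t+(B^i_t)^\top P^i_{t+1}B^j_t,\qquad (\Phi_tK^*_t)^i=(B^i_t)^\top P^i_{t+1}A_t,\\
&F_t=A_t-B_tK_t^*,\qquad P^i_t=Q^i_t+(K^{*i}_t)^\top R^i_tK^{*i}_t+F_t^\top P^i_{t+1}F_t .
\end{aligned}\tag{2}$$

**Assumption 2** *$\Phi_t+\Phi_t^\top\succeq(2/L)I$ for every $t$.*

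Then $u_t=-K^*_tx_t$ is the full-information feedback equilibrium (Başar and Olsder, 1999, Chapter 6). We call it *the NE* and write $(x^*,u^*)$ for its trajectory. Section 4 shows that invertibility of $\Phi_t$ would not suffice for our purposes. A *constant* is a number depending only on $L$, $f$ and $T$.

### 2.2. Local Information and Natural Policy Gradient

Under *state information* the history is $h_t=(x_0,\dots,x_t)$. Under *state and action information* it is $h_t=(x_0,y_0,\dots,y_{t-1},x_t)$, and we require $\nu>0$. Agent $i$ observes $h^i_t=S^i_th_t$, the coordinates located in $\mathcal N_i^\kappa$.

**Definition 2** *A strategy makes each $u^i_t$ a measurable function of $h^i_t$ and an independent private random seed. An equilibrium of the κ-hop game is a profile with finite costs at which no agent gains by changing to any other strategy. It is linear if $u_t=-K_th_t$, where each $K_t$ has bandwidth at most κ.*

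Let $\nabla^i_t$ be the gradient of $J^i$ in the free coefficients of $K^i_t$. The natural gradient is $\nabla^i_t\operatorname{Cov}(h^i_t)^{-1}$. The next lemma is the standard purified-output argument; Babichenko (2026) proves a continuous-time analogue.

**Lemma 3** *A linear profile is an equilibrium if and only if every $\nabla^i_t$ vanishes.*

**Proof** Necessity is clear. For sufficiency, fix $i$ and the other policies. Let $\bar h_t$ be the value of $h^i_t$ when $i$ always plays zero. Under any strategy, $h^i_t-\bar h_t$ is a fixed linear function of $u^i_0,\dots,u^i_{t-1}$. By induction, $u^i_t$ is a function of $\bar h_t$ and the seed. Linear policies correspond to linear functions of $\bar h_t$, through a polynomial change of coefficients with polynomial inverse.

Strategies of finite cost have square-integrable actions, and $J^i$ is a convex quadratic in these. Its derivative at the given policy in a direction $(\varphi_t)$ is $\sum_t\mathbb E\,g_t^\top\varphi_t$, with $g_t$ linear in the noise. Stationarity gives $\mathbb E\,g_t\bar h_t^\top=0$, so the Gaussian vector $g_t$ is independent of $\bar h_t$ and the seed. The derivative therefore vanishes in every admissible direction. ∎

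## 3. Proposed Algorithm

### 3.1. Convergence under State Information or Noisy Actions

Algorithm 1 sweeps backward in time. Each agent follows the natural gradient of its own cost in the κ-hop game.

> **Algorithm 1** Local Natural Policy Gradient
>
> **Input:** radius κ, step size η, number of sweeps $M$, linear profile $K^{(0)}$.
>
> **for** $p=1,\dots,M$ **do**
>
> &emsp;**for** $t=T-1,\dots,0$ **do**
>
> &emsp;&emsp;**repeat** κ times, simultaneously for all $i$: $\quad K^i_t\leftarrow K^i_t-\frac\eta2\,\nabla^i_t\operatorname{Cov}(h^i_t)^{-1}S^i_t$.
>
> &emsp;Record the current profile as $K^{(p)}$.

We pad $K^*_t$ with zeros so that it acts on $h_t$.

**Theorem 4** *Under Assumptions 1 and 2 there are constants $\eta,c,\kappa_0>0$ with the following properties. Let $\kappa\ge\kappa_0$. Consider either state information with any $\nu\in[0,1]$, or state and action information with $\nu\ge e^{-c\kappa}$. Let $\mathcal K$ be the set of linear profiles with $|K|\le e^{c\kappa}$.*

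*(a) $\mathcal K$ contains exactly one equilibrium $K^{\rm eq}$, and $|K^{\rm eq}-K^*|\le e^{-c\kappa}$.*

*(b) From every $K^{(0)}\in\mathcal K$, Algorithm 1 satisfies $|K^{(p)}-K^{\rm eq}|\le e^{-c\kappa p}|K^{(0)}-K^{\rm eq}|$.*

*(c) Every equilibrium, possibly nonlinear and randomized, with $\max_{i,t}\|u^i_t\|_6\le e^{c\kappa}$ satisfies*

$$\|u^i_t-u^{*i}_t\|_2+\|x^i_t-x^{*i}_t\|_2\le e^{-c\kappa}\qquad\text{for all }i,t,$$

*when both trajectories are driven by the same noise.*

A sweep has $T\kappa$ steps, so the rate per step is independent of κ and $N$.

The proof uses two supporting lemmas. The first is a standard exponential-weight estimate, in the spirit of Demko et al. (1984). We prove it directly and do not rely on the estimates of Shibl et al. (2025). Call $X$ *decaying* if $\|X(j,k)\|\le Ce^{-\mu d(j,k)}$ for constants $C,\mu>0$.

**Lemma 5** *The matrices $K^*_t,P^i_t,\Phi_t$ are decaying. There are constants $\eta,\lambda,C>0$ such that $\|K^*_t(j,k)\|\le Ce^{-2\lambda d(j,k)}$ and, with $\Omega_o=\operatorname{diag}(e^{-\lambda d(o,j)}I)$,*

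$$\|\Omega_o(I-\eta\Phi_t)\Omega_o^{-1}\|\le e^{-2\lambda}\qquad\text{for every node }o. \tag{3}$$

**Proof** By subexponential growth, $\sum_ke^{-\mu d(j,k)}$ is bounded by a constant for each $\mu>0$. Hence decaying matrices have bounded norm and are closed under sums, products and transposes.

Suppose the $P^i_{t+1}$ are decaying. Then so is $\Phi_t$, and $\|I-\eta\Phi_t\|^2\le1-2\eta/L+\eta^2\|\Phi_t\|^2<1$ for small η. Conjugation by $\Omega_o$ changes the $(j,k)$ block by a relative amount at most $e^{\lambda d(j,k)}-1$. By the Schur test, its effect on the norm tends to zero uniformly as $\lambda\to0$. This gives (3) for all small λ.

The series $\Phi_t^{-1}=\eta\sum_k(I-\eta\Phi_t)^k$ now gives $\|\Phi_t^{-1}(o,j)\|\le Ce^{-\lambda d(o,j)}$. By (2), $K^*_t$ and $P^i_t$ are decaying. After $T$ such steps, choose a common η and then a sufficiently small λ. ∎

**Lemma 6** *Put $v_t=u_t+K^*_tx_t$ and $z_t=(x_t,u_t)$. For every profile with square-integrable actions,*

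$$J^i=J^{*i}+\sum_{t<T}\mathbb E\,a^i_t,\qquad a^i_t=z_t^\top\Gamma^i_tv_t,\qquad \frac{\partial a^i_t}{\partial u^i_t}=2(\Phi_tv_t)^i,$$

*where $J^{*i}$ is the NE cost and $\Gamma^i_t$ is decaying.*

**Proof** Telescope $\mathbb E\,x_t^\top P^i_tx_t$ along the trajectory. The noise terms do not depend on the strategies. Dropping time indices and writing $P=P^i_{t+1}$, the remaining terms are

$$\begin{aligned}a^i_t&=(u^i)^\top R^iu^i+(Ax+Bu)^\top P(Ax+Bu)+x^\top(Q^i-P^i_t)x\\&=(u^i-K^{*i}x)^\top R^iv^i+(Ax+Bu+Fx)^\top PBv .\end{aligned}$$

The second expression defines $\Gamma^i_t$. Differentiating the first and using (2) gives the derivative. ∎

**Proof for Theorem 4:** Put $\delta=e^{-\lambda\kappa}$ and $\Lambda=e^{c\kappa}$. We write $\alpha\lesssim\beta$ for $\alpha\le\Lambda^C\beta$, where the constant $C$ does not depend on $c$. Only finitely many exponents $C$ occur. We choose $c$ small compared with them, and then $\kappa_0$ so large that Λ exceeds κ, $f((T+1)(\kappa+2))$ and all other constants that occur.

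Let $K^\kappa_t$ be the truncation of $K^*_t$ to bandwidth κ. By Lemma 5, the block row sums and block column sums of $K^*_t-K^\kappa_t$ are $O(\delta)$. Any $X$ of bandwidth at most κ satisfies $\|X\|\le f(\kappa)^{1/2}|X|\lesssim|X|$.

The new part of the history at time $t+1$ equals a linear function of $x_t$ plus $\bar B_tu_t+\bar w_t$. Under state information, $\bar B_t=B_t$ and $\bar w_t=w_t+\nu B_tn_t$. Under state and action information, $\bar B_t=(B_t;I)$ and $\bar w_t=(w_t+\nu B_tn_t,\ \nu n_t)$. In both cases $\bar W_t=\operatorname{Cov}\bar w_t$ satisfies

$$\|\bar W_t\|+\|\bar W_t^{-1}\|\lesssim1. \tag{4}$$

This is the only use of the lower bound on ν.

*Step 1: the gradient.* For a linear profile, let $\Sigma_t=\operatorname{Cov}h_t$, which depends only on $K_0,\dots,K_{t-1}$. The history solves a unit block-triangular system with at most $T+1$ time blocks, driven by $x_0$ and the $\bar w_s$. So if these earlier policies have row norm at most Λ, then (4) gives $\|\Sigma_t\|+\|\Sigma_t^{-1}\|\lesssim1$.

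Put $\Pi^i=\Sigma_t(S^i_t)^\top\big(S^i_t\Sigma_t(S^i_t)^\top\big)^{-1}S^i_t$ and $(\mathcal PX)^i=X^i\Pi^i$. Then $X^i\Pi^ih_t=\mathbb E[X^ih_t\mid h^i_t]$, and $\mathcal P$ fixes matrices of bandwidth at most κ.

Up to an additive constant, $\mathbb E[\sum_{s>t}a^i_s\mid h_t,u_t]$ is a quadratic form in $(h_t,u_t)$, with a symmetric matrix $Z^i$. Since $v_s=-(K_s-K^*_s)h_s$, this matrix is a sum of boundedly many products of bounded length. Their factors are bounded matrices and later policies, and each product contains some $K_s-K^*_s$ with $s>t$, or its transpose.

Let $Z^i_{\circ}$ denote the rows of $Z^i$ corresponding to $u^i_t$. By Lemma 6, one update in Algorithm 1 is

$$K^i_t\leftarrow K^i_t-\eta\Big[(\Phi_t(K_t-K^*_t))^i-Z^i_\circ\tbinom{I}{-K_t}\Big]\Pi^i. \tag{5}$$

*Step 2: one sweep.* Let $\mathcal S(K)$ be the result of one sweep from $K\in\mathcal K$. Move $K$ along a segment in $\mathcal K$ at unit speed in row norm, and denote derivatives by dots. We prove by backward induction that

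$$|\mathcal S(K)_t-K^\kappa_t|\lesssim\delta,\qquad|\dot{\mathcal S}(K)_t|\lesssim\delta. \tag{6}$$

While stage $t$ is updated, the earlier policies are those of $K$. Hence $\|\Pi^i\|+\|\dot\Pi^i\|\lesssim1$. The later policies satisfy (6), so $\|Z^i\|+\|\dot Z^i\|\lesssim\delta$. In the variable $X=K_t-K^\kappa_t$, update (5) reads

$$X\leftarrow\mathcal AX+b,\qquad\mathcal A=\mathcal P(I-\eta\Phi_t)+\mathcal E.$$

Here $\mathcal E$ collects the terms linear in $X$ that contain $Z^i$. In row norm, on matrices of bandwidth at most κ, the quantities $\mathcal E,b,\dot b$ are $\lesssim\delta$ and $\dot{\mathcal A}$ is $\lesssim1$.

Consider the norm $\max_o\|\Omega_oXh_t\|_2$. It is equivalent to $|X|$ up to a factor $\Lambda^C$. Conditional expectation contracts $L^2$, so $\mathcal P$ has norm at most one. By (3), $\mathcal A$ has norm at most $e^{-2\lambda}+\Lambda^C\delta\le e^{-\lambda}$. Returning to row norm,

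$$\|\mathcal A^k\|\lesssim e^{-\lambda k},\qquad\|(\mathcal A^k)^{\boldsymbol\cdot}\|\lesssim ke^{-\lambda k}. \tag{7}$$

The output of the stage is $\mathcal A^\kappa X_0+\sum_{k<\kappa}\mathcal A^kb$, with $|X_0|+|\dot X_0|\lesssim1$. This proves (6).

*Step 3: parts (a) and (b).* By (6), $\mathcal S$ maps the closed convex set $\mathcal K$ into itself with Lipschitz constant $\Lambda^C\delta\le e^{-c\kappa}$. Its image lies within $e^{-c\kappa}$ of $K^*$.

At a fixed point of $\mathcal S$, each stage is fixed by the κ-th iterate of an affine contraction, and hence by the contraction itself. So all gradients vanish. The converse is clear. Lemma 3 and the contraction principle now give (a) and (b).

*Step 4: a first-order condition for arbitrary equilibria.* Take an equilibrium as in (c). By (1), all blocks of $z_s$ and $v_s$ have $L^6$ norm $\lesssim1$. Fix $i$ and $t$, and let $\mathbb E^i$ be conditional expectation given $h^i_t$ and the seed of $i$. Put

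$$\xi=(\bar B^i_t)^\top\bar W_t^{-1}\bar w_t,\qquad G=\operatorname{Cov}\xi .$$

By (4), $\|\xi\|_{12}\lesssim1$.

Let $i$ add $\tau\varphi$ to $u^i_t$, where φ is a bounded function of its information, and keep all later strategy maps. For the subsequent play this is the same as shifting $\bar w_t$ by $\tau\bar B^i_t\varphi$. The shifted law has density $\exp(\tau\varphi^\top\xi-\tau^2\varphi^\top G\varphi/2)$ with respect to the original one.

This density and its τ-derivative have all moments, locally uniformly in τ. Hölder's inequality therefore shows that the deviation is square integrable and lets us differentiate the identity of Lemma 6 at $\tau=0$. As φ is arbitrary,

$$\mathbb E^i\Big[2(\Phi_tv_t)^i+\xi\sum_{s>t}a^i_s\Big]=0.$$

To localize the second term, let $\tilde\xi$ be an independent copy of ξ. Replay the game with $\bar w_t$ replaced by $\bar w_t+\bar B^i_tG^+(\tilde\xi-\xi)$, where $G^+$ is the pseudoinverse, and mark the replay by tildes.

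Since $\ker G=\ker\bar B^i_t$, the vector $\bar w_t-\bar B^i_tG^+\xi$ is uncorrelated with ξ. So the replay has the original law and is independent of ξ. It also includes the original information of $i$ at time $t$. Consequently

$$\mathbb E^i[(\Phi_tv_t)^i+r^i]=0,\qquad r^i=\tfrac12\,\xi\sum_{s>t}(a^i_s-\tilde a^i_s). \tag{8}$$

*Step 5: part (c).* Put $\sigma_s=\max_j\|v^j_s\|_2$. Interpolation between $L^2$ and $L^6$ gives $\max_j\|v^j_s\|_4\lesssim\sigma_s^{1/4}$.

The difference between the two plays spreads by at most $\kappa+2$ hops per step. Thus $z_s-\tilde z_s$ is supported in $\mathcal N_i^\rho$, where $\rho=T(\kappa+2)$. Outside $\mathcal N_i^{\rho+\kappa}$ we have $v_s-\tilde v_s=(K^*_s-K^\kappa_s)(x_s-\tilde x_s)$. Therefore

$$\sum_j\|v^j_s-\tilde v^j_s\|_4\lesssim\sigma_s^{1/4}+\delta .$$

Now write

$$a^i_s-\tilde a^i_s=(z_s-\tilde z_s)^\top\Gamma^i_sv_s+\tilde z_s^\top\Gamma^i_s(v_s-\tilde v_s).$$

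Apply Hölder's inequality blockwise with exponents $12,6,4$, using the decay of $\Gamma^i_s$. This gives $\|r^i\|_2\lesssim\delta+\sum_{s>t}\sigma_s^{1/4}$.

Agent $i$ knows $u^i_t+(K^\kappa_tx_t)^i$, so $\|v^i_t-\mathbb E^iv^i_t\|_2\lesssim\delta$. By (8),

$$v^i_t=\mathbb E^i\big[((I-\eta\Phi_t)v_t)^i-\eta r^i\big]+(v^i_t-\mathbb E^iv^i_t).$$

Take the norm $\|\Omega_o\,\cdot\,\|_2$, use (3) to absorb the first term, and maximize over $o$. We obtain $\sigma_t\lesssim\delta+\sum_{s>t}\sigma_s^{1/4}$. Backward induction gives $\sigma_t\lesssim\delta^{4^{-T}}$.

Finally, $x_{t+1}-x^*_{t+1}=F_t(x_t-x^*_t)+B_tv_t$ and $u_t-u^*_t=v_t-K^*_t(x_t-x^*_t)$. All blocks of these differences thus have $L^2$ norm $\lesssim\delta^{4^{-T}}$. For small $c$ this proves (c). ∎

The algorithm can be run without a model. For an update of stage $t$, play $n_{\rm ep}$ independent episodes in which every agent $j$ adds an independent standard Gaussian $\chi^j$ to $u^j_t$. Agent $i$ replaces its natural gradient by

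$$-\Big(\sum\chi^i\hat J^i(h^i_t)^\top\Big)\Big(\sum h^i_t(h^i_t)^\top\Big)^{-1},$$

where the sums run over episodes. This uses only its own observations, perturbations and realized costs.

**Corollary 7** *In the setting of Theorem 4, suppose each $Q^i_t$ involves only states in $\mathcal N_i^1$. Let $K^{(0)}\in\mathcal K$, $0<\epsilon\le e^{-\lambda\kappa}$ and $\beta\in(0,1)$. Take $M=\lceil\log(4/\epsilon)\rceil+1$ and $n_{\rm ep}=\lceil\epsilon^{-3}\log^4(NM/\beta)\rceil$. Then $|K^{(M)}-K^{\rm eq}|\le\epsilon$ with probability at least $1-\beta$.*

**Proof** Gaussian integration by parts gives $\mathbb E\,\chi^i\hat J^i(h^i_t)^\top=-\nabla^i_t$. While the policies have row norm $\lesssim1$, each entry of either centered sample mean is a Gaussian polynomial $Y$ of degree at most four. Because costs are local, $\|Y\|_2\lesssim n_{\rm ep}^{-1/2}$.

Hypercontractivity gives $\|Y\|_q\le(q-1)^2\|Y\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5). So $Y$ exceeds $eq^2\|Y\|_2$ in absolute value with probability at most $e^{-q}$. There are $\lesssim NM$ entries in the whole run. With probability at least $1-\beta$, every update made from such policies therefore has error $\lesssim\epsilon^{3/2}$.

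Compare a perturbed sweep with the exact sweep from the same profile in $\mathcal K$. If the later policies differ by $\lesssim\epsilon^{3/2}$, so do $\mathcal A$ and $b$ at stage $t$. Then (7) holds for both versions, the inner iterates stay $\lesssim1$, and the outputs differ by $\lesssim\epsilon^{3/2}$. By backward induction each sweep has error at most $\Lambda^C\epsilon^{3/2}\le\epsilon/4$, and it stays in $\mathcal K$. The contraction in Step 3 bounds the final error by $2\Lambda^{1-M}+\epsilon/2\le\epsilon$. ∎

### 3.2. Arbitrary Equilibria under Precise Actions

We now show that an exponential lower bound on ν is needed, and that without it any linear state feedback can appear in equilibrium.

**Theorem 8** *Let $\mathcal G$ be a game satisfying Assumptions 1 and 2, with states $x_t$, actions $u_t$ and NE gains $K^*_t$. Let $K^\dagger_0,\dots,K^\dagger_{T-1}$ be arbitrary state feedback gains, and let $\Delta>0$. There are $\nu_0>0$ and games $\mathcal G_D$, $D\ge1$, of horizon $T+1$ with the following properties.*

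*(a) The games $\mathcal G_D$ satisfy Assumptions 1 and 2 with $L,f$ independent of $D$. They contain the agents and states of $\mathcal G$ with unchanged dynamics. The cost of each such agent changes only by terms of weight at most Δ on new state variables.*

*(b) In the NE of $\mathcal G_D$, $\|u_t+K^*_tx_t\|_2\le\Delta$ for all $t<T$.*

*(c) For every $1\le\kappa\le D$ and $0<\nu\le\nu_02^{-\kappa}$, the κ-hop game $\mathcal G_D$ with state and action information has exactly one linear equilibrium. In it, $\|u_t+K^\dagger_tx_t\|_2\le\Delta$ for all $t<T$.*

Theorem 4 applies to the same games, so the transition occurs when $\log(1/\nu)$ is of order κ. By Lemma 3, the equilibrium in (c) is the only stationary point of policy gradient over linear policies. The following lemma is the source of uniqueness.

**Lemma 9** *Let $H$ range over a compact set of positive definite matrices. For all small $\varepsilon>0$ and $0\le\varsigma\le\varepsilon$, the matrix equation*

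$$q=(\varepsilon^2I+q^\top q+\varsigma^2U^2)^{-1}U,\qquad U=\varepsilon^2H+q^\top q, \tag{9}$$

*has exactly one solution, and $q\to I$ uniformly as $\varepsilon\to0$.*

**Proof** Let $V=\varepsilon^2I+q^\top q+\varsigma^2U^2=U(I+\varsigma^2U)+\varepsilon^2(I-H)$. Every solution satisfies

$$q=\big(I+\varepsilon^2V^{-1}(H-I)\big)(I+\varsigma^2U)^{-1},\qquad q^{-1}=I+\varsigma^2U+\varepsilon^2U^{-1}(I-H).$$

Since $V\succeq\varepsilon^2I$, the first identity bounds $q$. Since $U\succeq\varepsilon^2H$, the second then bounds $q^{-1}$. So all solutions lie in a fixed compact set of invertible matrices.

On any such set, the right side of (9) tends to the constant $I$ in $C^1$ as $\varepsilon\to0$. Hence all solutions lie in a small ball about $I$, on which the right side is a contraction of the ball into itself. ∎

**Proof for Theorem 8:** Define $P^{\dagger i}_t$ by the second line of (2) with $K^\dagger$ in place of $K^*$. Let $\Phi^\dagger_t$ be the corresponding stage matrix. Each $\det\Phi^\dagger_t$ is a polynomial in $K^\dagger$ that is nonzero at $K^*$. Second moments of the state are locally bounded in the gains. So, after an arbitrarily small change of $K^\dagger$ and halving Δ, we may assume that every $\Phi^\dagger_t$ is invertible. Set

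$$\ell^i_t=(\Phi^\dagger_tK^\dagger_t)^i-(B^i_t)^\top P^{\dagger i}_{t+1}A_t. \tag{10}$$

*Step 1: construction.* Call the agents of $\mathcal G$ core agents. For each core agent $i$ and each time $t$ at which it acts, add a *gadget* $(i,t)$. It consists of a monitor and two paths of $D$ agents, both paths attached to $i$. Join all core agents and monitors in one clique. The gadget's agents act only at time $t+1$, with inputs of the same dimension as $u^i_t$.

Every new state variable receives independent standard Gaussian noise at each step. At times not listed below, it equals that noise. We omit this noise, and the execution noise, from the formulas.

On each path, the agent at depth $l$ has state $\theta^l$ and action $\pi^l$, with $\pi^{D+1}=0$. Its dynamics and cost are

$$\theta^l_{t+1}=\theta^l_t,\qquad\theta^l_{t+2}=\theta^l_{t+1}-\pi^l+\pi^{l+1},\qquad\|\pi^l\|^2+\|\theta^l_{t+2}\|^2 .$$

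Let $a,b$ be the actions at depth one on the two paths, and let $m$ be the monitor's action. For a small $\varepsilon>0$, store three further variables at node $i$:

$$\begin{aligned}
r^1_{t+1}&=u^i_t,&r^1_{t+2}&=r^1_{t+1}-\varepsilon a,\\
r^2_{t+1}&=\ell^i_tx_t,&r^2_{t+2}&=r^2_{t+1}+m-\varepsilon^2b,\\
&&r^3_{t+2}&=m-2\varepsilon a .
\end{aligned}$$

The monitor pays $\|m\|^2+\|r^3_{t+2}\|^2$. Agent $i$ pays the additional cost $\varepsilon^2(\|r^1_{t+2}\|^2+\|r^2_{t+2}\|^2)$. Core agents are idle at time $T$, and $x_{T+1}$ is cost-free noise. Assumption 1 holds uniformly in $D$ and $\varepsilon\le1$, with a linear function $f$.

We prove (c) first, with $\nu_0=\varepsilon^5$. Consider any linear equilibrium. Since $\nu>0$, histories have nondegenerate Gaussian laws. Almost sure identities therefore determine the strategies as linear maps, and these maps also govern the responses to a deviation.

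*Step 2: the paths.* Optimality gives $2\pi^l=\theta^l_{t+1}+\mathbb E[\pi^{l+1}\mid\text{history of }l]$. The variable $\theta^{l+\kappa+1}_t$ is fresh noise, seen at time $t$ only by idle agents. So $\theta^{l+\kappa+1}_{t+1}$ is independent of the history of agent $l$ at time $t+1$. Downward induction on $l$ yields

$$\pi^l=\sum_{k=l}^{\min(l+\kappa,D)}2^{-(k-l+1)}\theta^k_{t+1}.$$

On the first path put $\bar a_s=\sum_{k<\kappa}2^{-k}\theta^k_s$ and $\zeta_a=2^{-\kappa}\theta^\kappa_t$. Define $\bar b_s$ and $\zeta_b$ likewise on the second. Then

$$\mathbb E[a\mid h^i_t]=\bar a_t+\zeta_a,\qquad\mathbb E[b\mid h^i_t]=\bar b_t+\zeta_b .$$

Among the agents acting at time $t$, only $i$ sees $\zeta=(\zeta_a,\zeta_b)$.

*Step 3: common information.* All monitors have the same history $\mathcal C_t$. It covers the clique and all paths up to depth $\kappa-1$. Let $\mathcal B^i_t$ be the history at depth κ or more on the paths attached to $i$. Agent $i$ observes $\mathcal C_t$ and part of $\mathcal B^i_t$.

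The density of $h_t$ is a product of transition densities for states and executed actions. Each factor involves only $\mathcal C_t$ and at most one $\mathcal B^i_t$. Hence the $\mathcal B^i_t$ are independent given $\mathcal C_t$. For distinct core agents $i,j$ it follows that

$$\mathbb E[u^j_t\mid h^i_t]=\bar u^j_t:=\mathbb E[u^j_t\mid\mathcal C_t].$$

*Step 4: the monitor.* Write $u^i_t=\alpha\zeta+o$, where $\alpha=[\alpha_a,\alpha_b]$ and $o$ depends on the other coordinates of $h^i_t$.

Remove $y^i_t$ from $\mathcal C_{t+1}$ and subtract its contribution to the observed states. Call the result $\mathcal V$. It contains $\mathcal C_t$, and the pair $(\mathcal V,o)$ is independent of $(\zeta,n^i_t)$. Optimality gives $m=\varepsilon\,\mathbb E[a\mid\mathcal C_{t+1}]$, so Gaussian regression yields

$$\begin{aligned}m&=\varepsilon\bar a_{t+1}+g\big(y^i_t-\mathbb E[o\mid\mathcal V]\big),\\ g&=\varepsilon\,\alpha_a^\top\big(\alpha\alpha^\top+4^\kappa\nu^2I+4^\kappa\operatorname{Cov}(o\mid\mathcal V)\big)^{-1}.\end{aligned} \tag{11}$$

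A change in $u^i_t$ leaves $\mathcal V$, $\bar a_{t+1}$, $a$ and $b$ unchanged. It therefore moves $m$ with slope $g$.

*Step 5: the core agents.* We argue by backward induction on $t$. Suppose the equilibrium strategies are used from time $t+1$ on, whatever was played before. Consider the expected cost to $i$ from the terms of $\mathcal G$ after time $t$ and from its gadgets $(i,s)$ with $s>t$. The induction hypothesis is that this cost equals $\mathbb E\,x_{t+1}^\top\hat P^i_{t+1}x_{t+1}$ plus a term independent of the earlier play. It also states that $\hat P^i_{t+1}\succeq0$ tends to $P^{\dagger i}_{t+1}$ as $\varepsilon\to0$, uniformly in $D,\kappa,\nu$. This holds at the start with $\hat P^i_T=Q^i_T$.

Define

$$\hat\Phi_t(i,j)=\mathbf 1_{i=j}(R^i_t+\varepsilon^2I)+(B^i_t)^\top\hat P^i_{t+1}B^j_t,\qquad H=\hat\Phi_t(i,i),\qquad q=\varepsilon^2g .$$

Earlier gadgets are unaffected by $u^i_t$. The first-order condition of agent $i$ is therefore

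$$\mathbb E\Big[(\hat\Phi_tu_t)^i+(B^i_t)^\top\hat P^i_{t+1}A_tx_t-\varepsilon^3a+q^\top(m-\varepsilon^2b+\ell^i_tx_t)\ \Big|\ h^i_t\Big]=0. \tag{12}$$

Substitute Steps 2–4 into (12). Then separate the part measurable with respect to $\mathcal C_t$, the part linear in ζ, and the remainder. These three parts are independent, so each vanishes:

$$(\hat\Phi_t\bar u_t)^i+\big((B^i_t)^\top\hat P^i_{t+1}A_t+q^\top\ell^i_t\big)x_t=\varepsilon^3\bar a_t-q^\top(\varepsilon\bar a_t-\varepsilon^2\bar b_t), \tag{13}$$

$$(H+\varepsilon^2g^\top g)\,\alpha=[\varepsilon^3I,\ \varepsilon^4g^\top], \tag{14}$$

$$H(o-\bar u^i_t)+\varepsilon^2g^\top g\;\mathbb E\big[o-\mathbb E[o\mid\mathcal V]\ \big|\ h^i_t\big]=0. \tag{15}$$

Take the $L^2$ inner product of (15) with $o-\bar u^i_t$. The result is

$$\mathbb E\,(o-\bar u^i_t)^\top H(o-\bar u^i_t)+\varepsilon^2\operatorname{tr}\big(g^\top g\operatorname{Cov}(o\mid\mathcal V)\big)=0 .$$

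Both terms are nonnegative and $H\succ0$. Hence $o=\bar u^i_t$ and $\operatorname{Cov}(o\mid\mathcal V)=0$.

With $U=\varepsilon^2H+q^\top q$, equation (14) gives $\alpha=\varepsilon^4U^{-1}[\varepsilon I,\ q^\top]$. Substituting this in (11) gives exactly (9), with

$$\varsigma=2^\kappa\nu/\varepsilon^4\le\varepsilon .$$

By Lemma 9, $q$ is unique and tends to $I$. Since $\hat\Phi_t\to\Phi^\dagger_t$, the system (13) then determines $\bar u_t$ uniquely. Using (10), we obtain

$$u_t=-\hat K_tx_t+\psi_t,\qquad\hat K_t\to K^\dagger_t,\qquad\|\psi_t\|_2=O(\varepsilon). \tag{16}$$

Here $\psi_t$ depends only on the fresh path states of the time-$t$ gadgets.

When these strategies are followed at time $t$, (11) becomes $m=\varepsilon\bar a_{t+1}+g(\alpha\zeta+\nu n^i_t)$, regardless of earlier play. Thus $\psi_t,a,b,m$ are independent of $x_t$. The induction hypothesis holds at time $t$ with $\hat F_t=A_t-B_t\hat K_t$ and

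$$\hat P^i_t=Q^i_t+(\hat K^i_t)^\top(R^i_t+\varepsilon^2I)\hat K^i_t+\varepsilon^2(\ell^i_t)^\top\ell^i_t+\hat F_t^\top\hat P^i_{t+1}\hat F_t. \tag{17}$$

All strategies have now been determined, which proves uniqueness. Conversely, these formulas define a linear profile that satisfies every first-order condition. It is an equilibrium by Lemma 3. The second moments of $x_t$ stay bounded as $\varepsilon\to0$, so (16) proves (c).

*Step 6: the NE of $\mathcal G_D$.* It remains to run recursion (2) for $\mathcal G_D$. In each stage matrix, the row of a path agent has $2I$ on the diagonal and $-I$ at its successor, if it has one. The row of a monitor has $2I$ on the diagonal and $-2\varepsilon I$ at the head of its first path. This auxiliary block has symmetric part at least $(1-\varepsilon)I$.

The resulting actions are $a=\sum_{k\le D}2^{-k}\theta^k_{t+1}$, the analogous sum for $b$, and $m=\varepsilon a$. They do not react to core actions.

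Auxiliary actions at time $t$ affect only the cost of the gadgets of time $t-1$. Core actions at time $t$ do not affect that cost. So the stage matrix is block diagonal, with core block $\hat\Phi_t$. The core agents satisfy (12) with $q=0$ and full information, together with (17).

As $\varepsilon\to0$, this recursion converges to recursion (2) for $\mathcal G$, uniformly in $D$. Hence Assumption 2 holds for small ε, and $u_t=-\hat K_tx_t+O(\varepsilon^3)$ in $L^2$, now with $\hat K_t\to K^*_t$. This proves (a) and (b). ∎

## 4. Numerical Example

Let $\mathcal G$ have one agent and one stage, with $x_1=x_0+y_0+w_0$ and cost $u_0^2+x_1^2$. The optimal gain is $K^*=1/2$. Choose the target $K^\dagger=-1$, which doubles the state instead of halving it, and take $\varepsilon=0.1$. Then $\ell=-3$ and $H=2.01$.

Steps 2–5 of the proof for Theorem 8 show, for every $\nu\in(0,1]$ and $\kappa\le D$, that linear equilibria correspond to roots of (9). That equation now reads

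$$q\left(\frac{0.01+q^2}{0.0201+q^2}+10^8\,4^\kappa\nu^2\,(0.0201+q^2)\right)=1.$$

The left side is nonpositive for $q\le0$ and increases without bound for $q>0$. So there is exactly one root. The equilibrium gain is $\hat K=(1-3q)/2.01$, and it depends on κ and ν only through $2^\kappa\nu$.

| $2^\kappa\nu$ | $\to0$ | $9.9\cdot10^{-6}$ | $2.0\cdot10^{-4}$ | $1.8\cdot10^{-3}$ | $7.0\cdot10^{-3}$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $q$ | 1.01 | 1 | 0.5 | 0.1 | 0.01 | 0 |
| $\hat K$ | −1.010 | −0.995 | −0.249 | 0.348 | 0.483 | 0.498 |

Letting $\kappa,D\to\infty$ first gives the NE gain of the extended game, $0.498$. Letting $\nu\to0$ first gives $-1.010$ at every radius.

A second example shows why Assumption 2 asks for more than invertibility. On a ring with $N\ge2\kappa+2$, take $T=1$, a standard Gaussian $x_0$, dynamics $x^i_1=x^i_0-y^i_0+4y^{i+1}_0+w^i_0$, and costs $(u^i_0)^2+(x^i_1)^2$. Then $\|\Phi_0^{-1}\|\le1/2$ for all $N$.

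The equilibrium condition is $2u^i_0=x^i_0+4\,\mathbb E[u^{i+1}_0\mid h^i_0]$. Matching coefficients gives the single linear solution $u^i_0=\sum_{r=0}^\kappa2^{r-1}x^{i+r}_0$, which diverges as κ grows.

## 5. Conclusion & Future Work

We studied the exact equilibria of the game that locally informed agents play. Under Assumptions 1 and 2, with state information or sufficiently noisy actions, an equilibrium exists for large κ and can be learned locally. Every equilibrium obeying the moment bound is then near the NE. With more precise actions, signaling can force any linear state feedback policy at arbitrarily large radius.

Several questions remain. Our constants depend on the horizon, and we do not know whether the moment bound in Theorem 4(c) can be removed. Theorem 8 concerns linear equilibria, requires positive execution noise, and uses purpose-built games with time-varying data. It does not show that the failure is generic. The critical value of $\kappa^{-1}\log(1/\nu)$ for a general game is also open.
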